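# A Sharp Size Threshold for the Stability of RKME Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

A learnware is released with a specification, most often a reduced kernel mean embedding (RKME), which approximates the kernel mean of the data by $m$ weighted points. Its privacy analysis depends on how much this approximation amplifies a change in the data. This stability factor has so far been bounded only locally and under regularity assumptions. What is its true value? We determine it for the Gaussian kernel of bandwidth $\sigma$ and arbitrary data in an interval of length $L$. For large $m$, there is a sharp threshold at $m=\frac9{16}(L/\sigma)^2$. Below it, the optimal RKME can be non-unique and the factor is infinite. Above it, the optimum is unique, and the best global factor is asymptotically $(1+s)/(3s-1)$, where $s=\sqrt{1-L^2/(2m\sigma^2)}$. This expression decreases to one as the specification grows. The proof uses a conformal map, built from the reduced points, to transfer the problem to a Hardy space. In dimension at least two, the factor is infinite for every $m\ge2$. Across the threshold, the worst-case membership risk of RKHS-compatible attacks changes from $\Omega(n^{-1/2})$ to $O(n^{-1})$.

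## 1. Introduction

In the learnware paradigm, a trained model is submitted with a specification that lets future users find it without seeing its training data (Zhou, 2016). The RKME specification is a small weighted point set whose kernel mean is as close as possible to that of the data (Wu et al., 2023). Because it is public, one needs to know how strongly it depends on each record.

Lei et al. (2026) bound the additional risk of releasing an RKME of size $m$, built from $n$ records, by a multiple of $C_{\rm stab}(m)/n$ plus a lower-order term. Their factor $C_{\rm stab}(m)$ is a local certificate. It requires a well-conditioned solution, and neighboring datasets must stay on the same solution branch. The certificate can grow with $m$, which suggests that accuracy is gained at the expense of stability.

We ask for the quantity that this certificate is meant to control: the Lipschitz constant of the optimal RKME over all datasets. Its finiteness requires uniqueness in a non-convex problem. To our knowledge, uniqueness has been established for the uniform distribution on an interval, but not for general data (Braess & Dyn, 1982; see Karvonen & Särkkä, 2020, Section 3). For $n$ records on the line, Logarajah et al. (2026) exclude spurious local minima when $m\ge n$, where the optimal reduced set is the dataset itself. Our contributions are the following.

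- We locate the threshold $m=(\frac9{16}+o(1))(L/\sigma)^2$ at which the optimal RKME becomes unique for every distribution on an interval. Above it, we find the asymptotically exact Lipschitz constant. Neither statement depends on $n$ or assumes regularity.
- We show that, after a conformal change of variable, the geometry of RKME at any set of reduced points approaches that of a Hardy space. The approximation is uniform, even when the points nearly coincide.
- We show that non-uniqueness changes the rate of membership risk. This occurs below the threshold on the line, and for every $m\ge2$ in higher dimensions.

## 2. Preliminaries and Optimal Stability Factor

### 2.1. Gaussian RKME Specifications

Let $k(x,y)=\exp(-\|x-y\|^2/(2\sigma^2))$ on $\mathbb R^d$, with RKHS $\mathcal H$. A distribution $P$ has embedding $\mu_P=\int k(x,\cdot)\,dP(x)$. A dataset $D=(X_1,\dots,X_n)$ has embedding $\widehat\mu_D=n^{-1}\sum_i k(X_i,\cdot)$. For weights $\beta_j\in\mathbb R$ and nodes $z_j\in\mathbb R^d$, write $\theta=(\beta_j,z_j)_{j=1}^m$ and
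$$\Phi_m(\theta)=\sum_{j=1}^m\beta_jk(z_j,\cdot),\qquad J_\mu(\theta)=\tfrac12\|\mu-\Phi_m(\theta)\|^2 .$$
Let $\mathcal M_m$ be the range of $\Phi_m$. An *optimal RKME* of $P$ is a point of $\mathcal M_m$ nearest to $\mu_P$.

We call $\theta$ *proper* if its nodes are distinct and its weights are nonzero. On the line, nodes are listed in increasing order.

### 2.2. Formalizing Global Stability

**Definition 2.1** (Optimal stability factor). For $\mathcal X\subseteq\mathbb R^d$, let $C^\star(m,\mathcal X)$ be the least $C$ such that every distribution $P$ on $\mathcal X$ has exactly one optimal RKME $\mathcal T_m(\mu_P)$, and
$$\|\mathcal T_m(\mu_P)-\mathcal T_m(\mu_{P'})\|\le C\|\mu_P-\mu_{P'}\|$$
for all $P,P'$ on $\mathcal X$. If there is no such $C$, set $C^\star(m,\mathcal X)=\infty$.

Distributions with at most $m$ atoms are reproduced exactly, so $C^\star\ge1$ whenever $\mathcal X$ has at least two points.

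## 3. Size Threshold for RKME Stability

We now state the main result. Appendices B–E contain the proofs.

**Theorem 3.1** (Sharp threshold and optimal factor). *For every $\delta\in(0,\frac12)$ there is $m_0(\delta)$ such that the following holds for all $m\ge m_0$, all $\sigma>0$, and every compact interval $\mathcal X$ of length $L>0$.*

*(i) Suppose $m\ge(\frac9{16}+\delta)(L/\sigma)^2$. For every $P$ on $\mathcal X$ with at least $m$ support points, $J_{\mu_P}$ has exactly one proper stationary point, and it is the global minimizer. Moreover,*
$$C^\star(m,\mathcal X)=1+(1+o(1))\,\frac{2(1-s)}{3s-1},\qquad s=\sqrt{1-\frac{L^2}{2m\sigma^2}},\tag{1}$$
*where $o(1)\to0$ as $m\to\infty$, uniformly over these $L$ and $\sigma$.*

*(ii) Suppose $m\le(\frac9{16}-\delta)(L/\sigma)^2$. Then some $P$ on $\mathcal X$ with $2m+1$ atoms has two optimal RKMEs. In particular, $C^\star(m,\mathcal X)=\infty$.*

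The threshold is the pole $s=1/3$ of (1). The limiting factor is about $1.52$ at $m=(L/\sigma)^2$ and about $1.17$ at twice that size. For a fixed interval and bandwidth,
$$C^\star(m,\mathcal X)=1+(1+o(1))\frac{L^2}{4\sigma^2m}.$$

For $m=1$, the optimal node is a highest mode of the Gaussian mixture $\mu_P$. Classically, this mode is unique for all $P$ exactly when $L\le2\sigma$. Theorem 3.1 gives the counterpart for large $m$, with critical length $(\frac43+o(1))\,\sigma\sqrt m$.

The local certificate behaves differently. Lei et al. (2026) define $C_{\rm stab}(D,m)=\|D\Phi_m\|_{\rm op}^2/\chi_D$. The margin $\chi_D$ must be positive, and it is at most the least eigenvalue of $\Gamma_D=D\Phi_m^*D\Phi_m$.

**Proposition 3.2** (Growth of the local certificate). *Let $D$ have at least $m$ distinct records, all in an interval of length $L$. At every proper stationary point,*
$$\lambda_{\min}(\Gamma_D)\le \frac{m\,(L/2\sigma)^{2m-2}}{(m-1)!}.$$
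*If $\chi_D>0$, then $C_{\rm stab}(D,m)$ is at least the reciprocal of this bound.*

On a fixed interval, the certificate therefore grows faster than any exponential, while the optimal factor tends to one. In particular, the polynomial lower bound on $\lambda_{\min}(\Gamma_D)$ assumed in that work cannot hold there with fixed constants as $m\to\infty$.

## 4. RKME Curvature via Conformal Mapping

Put $N=2m$ and $\ell=L/(\sigma\sqrt N)$. Translate the interval and measure positions in units of $\sigma\sqrt N$. The data then lie in $[0,\ell]$, and the kernel is $e^{-Nx^2/2}K(x,y)e^{-Ny^2/2}$ with $K(x,y)=e^{Nxy}$.

Absorbing the outer factors into the weights gives an isometry that preserves $\mathcal M_m$ and positivity. The problem is also homogeneous under positive scaling. We may therefore use $K_x=K(x,\cdot)$ in place of $k(x,\cdot)$ and allow any finite positive measure $\nu$ on $[0,\ell]$. We call $\nu$ *admissible* if it has at least $m$ support points.

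### 4.1. Relative Curvature and Global Stability

For a finite multiset $Y$ of reals, let $\mathcal E_Y$ be the span of the derivatives $\partial_y^iK_y$, where $y\in Y$ and $i$ is less than the multiplicity of $y$. For proper $\theta$, the range of $D\Phi_m(\theta)$ is $\mathcal E_Z$, where $Z$ lists each node twice.

Such a $\theta$ is stationary exactly when the residual $r=\mu_\nu-\Phi_m(\theta)$ is orthogonal to $\mathcal E_Z$. Equivalently, $r(z_j)=r'(z_j)=0$ for all $j$, or
$$\int F\,d\nu=\sum_j\beta_jF(z_j)\qquad\text{for all }F\in\mathcal E_Z.\tag{2}$$
If a parameter direction $u$ moves the nodes with velocities $v_j$, then at this point
$$\nabla^2J[u,u]=\|D\Phi_m[u]\|^2-\sum_j\beta_jr''(z_j)v_j^2 .\tag{3}$$

**Definition 4.1** (Relative curvature). At a proper stationary point, let
$$\lambda(\nu,\theta)=\max_{u\ne0}\frac{\sum_j\beta_jr''(z_j)v_j^2}{\|D\Phi_m[u]\|^2}.$$
Let $\lambda^\star$ be the supremum over all admissible $\nu$ and all their proper stationary points.

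This ratio compares the two terms of (3) in the same direction, so it is unaffected by poor conditioning of the coordinates.

**Theorem 4.2** (From curvature to stability).

*(i) If $\lambda^\star<1$, every admissible measure has exactly one proper stationary point. This point is the global minimizer, and $C^\star=1/(1-\lambda^\star)$.*

*(ii) Suppose a measure with $m+1$ atoms has a proper stationary point with $\lambda>1$ and no node in its support. Then some measure with $2m+1$ atoms has two optimal RKMEs.*

### 4.2. Hardy-Space Approximation and Curvature Control

For $\ell<1$, define $a\in(0,1)$ by $\ell=2a/(1+a^2)$. The threshold corresponds to $a=1/\sqrt2$. We first attach a conformal map to each set of nodes.

**Lemma 4.3** (Adapted conformal map). *Let $a\le a_0<1/\sqrt2$, and let $z_1<\dots<z_m$ lie in $[0,\ell]$. There are $t_j\in[-a,a]$, $\gamma_j>0$ and $c_0\in\mathbb R$ such that*
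$$f(w)=c_0+\sum_j\frac{\gamma_jw}{1-t_jw}$$
*satisfies*
$$f(t_j)=z_j,\qquad\gamma_jf'(t_j)=1/m,\qquad f(-a)=0,\qquad f(a)\ge\ell.\tag{4}$$
*There are also $R\in(1,1/(\sqrt2a_0))$ and $c>0$, depending only on $a_0$, such that $\operatorname{Re}f'\ge c$ on $|w|\le R$. On this disk, $f$ and its derivatives of each fixed order are bounded in terms of $a_0$.*

Let $\|q\|_{\mathbb T}^2=\frac1{2\pi}\int_0^{2\pi}|q(e^{i\phi})|^2d\phi$. In the coordinate $w$, the tangent space behaves like a space of rational functions. Its orthogonal complement behaves like the Hardy space, whose kernel is $1/(1-wv)$.

**Theorem 4.4** (Hardy-space approximation). *Fix $a_0<1/\sqrt2$. There is a sequence $\varepsilon_m\to0$ such that the following holds for all large $m$, uniformly in the setting of Lemma 4.3. There is a function $W$, holomorphic on $|w|<R$ and nonnegative on the real axis, whose only zeros are double zeros at the $t_j$. The operator $UF=(F\circ f)/W$ has two properties.*

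*(i) Let $q=\frac1{w-t_j}$ or $q=\frac1{(w-t_i)(w-t_j)}$, where $i=j$ is allowed. There is $F_q\in\mathcal E_Z$ such that $UF_q-q$ has no poles and*
$$\sup_{[-a,a]}|UF_q-q|\le\varepsilon_m,\qquad\|F_q\|^2\le(1+\varepsilon_m)\|q\|_{\mathbb T}^2 .$$

*(ii) Let $e_v\in\mathcal E_Z^\perp$ represent the functional $F\mapsto UF(v)$ on $\mathcal E_Z^\perp$. For $v,w\in[-a,a]$,*
$$\big|(1-wv)\langle e_w,e_v\rangle-1\big|\le\varepsilon_m .$$

The theorem does not involve the data distribution. Combined with (2) and the positivity of $\nu$, it gives a curvature bound that is asymptotically attained.

**Theorem 4.5** (Sharp curvature bounds). *As $m\to\infty$, the following hold.*

*(i) For fixed $a_0<1/\sqrt2$, we have $\lambda^\star\le(1+o(1))\,2a^2$ uniformly in $0<a\le a_0$.*

*(ii) Uniformly in $0<a\le3/4$, some measure with $m+1$ atoms has a proper stationary point with $\lambda\ge(1-o(1))\,2a^2$ and no node in its support.*

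The extremal measure has a tight cluster at one endpoint and one atom at the other. The cluster uses $m-1$ nodes, and the remaining node is the one that becomes unstable.

## 5. Membership Risk and Size Choice

We use the membership game of Lei et al. (2026). The dataset is $D\sim P^n$. With equal probability, the challenge $X^\star$ is a uniformly chosen record of $D$ or a fresh sample. The release $\widetilde\mu_D$ is an optimal RKME, with any measurable rule for breaking ties.

An RKHS-compatible attack answers "member" with probability $\frac12[1+\psi(\langle h_{X^\star},\widetilde\mu_D\rangle)]$. Here $\|h_x\|\le\Lambda$ for a fixed $\Lambda\ge1$, and $\psi:\mathbb R\to[-1,1]$ is 1-Lipschitz. To isolate the specification, we take the model to be independent of $D$. The model-only gain is then $1/2$, and we write $\Delta_n(P)$ for the best attack's gain minus $1/2$.

**Theorem 5.1** (Risk on the two sides of the threshold).

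*(i) Under Theorem 3.1(i), replacing one record moves $\widetilde\mu_D$ by at most $\sqrt2\,C^\star/n$. For all $P$ on $\mathcal X$ and all $n$,*
$$\Delta_n(P)\le\frac{\sqrt2\,\Lambda C^\star}{4n}.$$

*(ii) For the distribution in Theorem 3.1(ii), there is $c>0$ such that $\Delta_n(P)\ge c/\sqrt n$ for all $n$. For every large $n$, there are also datasets in $\mathcal X^n$ that differ in one record and whose releases are at least $c$ apart.*

The attack in (ii) simply evaluates the released function at the challenge point. It also works in higher dimensions, where increasing $m$ does not restore uniqueness.

**Theorem 5.2** (Higher dimensions). *Let $d\ge2$ and $m\ge2$. Then $C^\star(m,\mathcal X)=\infty$ whenever $\mathcal X$ has nonempty interior.*

*If the weights are restricted to a compact interval containing $[0,1]$, optimal RKMEs always exist. In that setting, every rotation-invariant $P$ with a density, including an isotropic Gaussian, satisfies $\Delta_n(P)\ge c/\sqrt n$ with $c>0$ independent of $n$.*

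**Choosing the size.** On the line, Lipschitz stability imposes a lower bound on $m$ and no upper bound. For the choice $m=\lfloor\sqrt n\rfloor$, the critical bandwidth is $\sigma=(\frac34+o(1))Ln^{-1/4}$, and larger bandwidths are stable.

## 6. Discussions

The threshold is asymptotic and concerns the worst distribution. We do not estimate $m_0$ or resolve the critical window. Above the threshold, the guarantee covers every solver that converges to a proper stationary point, but it does not cover early stopping.

Our bounds concern the mean element $\widetilde\mu_D$. They do not restrict an adversary who reads the nodes and weights at high precision.

An infinite factor need not mean a large jump. Two optimal RKMEs are within twice the approximation error of each other, so the constants in our risk lower bounds can be very small. If $m$ grows enough to make this error $O(1/n)$, the triangle inequality already gives sensitivity $O(1/n)$. The lower bounds of Section 5 describe a fixed specification size and a growing sample.

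## 7. Concluding Remarks

On an interval, the Gaussian RKME becomes unique and globally Lipschitz at size $(\frac9{16}+o(1))(L/\sigma)^2$. Its optimal stability factor is then given by (1) and tends to one. Below this size, and in higher dimensions, competing optima produce membership risk of order at least $n^{-1/2}$. It remains open which regularized generators give both accuracy and a small global factor in higher dimensions.

## References

Abatzoglou, T. J. The minimum norm projection on $C^2$-manifolds in $\mathbb R^n$. *Trans. Amer. Math. Soc.*, 1978.

Aharonov, D. and Shapiro, H. S. Domains on which analytic functions satisfy quadrature identities. *J. Analyse Math.*, 1976.

Ameur, Y. and Cronvall, J. Szegő type asymptotics for the reproducing kernel in spaces of full-plane weighted polynomials. *Comm. Math. Phys.*, 2023.

Baratchart, L. and Wielonsky, F. Rational approximation in the real Hardy space $H_2$ and Stieltjes integrals: a uniqueness theorem. *Constr. Approx.*, 1993.

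Baratchart, L., Stahl, H., and Wielonsky, F. Non-uniqueness of rational best approximants. *J. Comput. Appl. Math.*, 1999.

Barrar, R. B., Loeb, H. L., and Werner, H. On the existence of optimal integration formulas for analytic functions. *Numer. Math.*, 1974.

Bojanov, B. D. On the existence of optimal quadrature formulae for smooth functions. *Calcolo*, 1979.

Bousquet, O. and Elisseeff, A. Stability and generalization. *JMLR*, 2002.

Braess, D. and Dyn, N. On the uniqueness of monosplines and perfect splines of least $L_1$ and $L_2$-norm. *J. Analyse Math.*, 1982.

Dwork, C., Smith, A., Steinke, T., Ullman, J., and Vadhan, S. Robust traceability from trace amounts. *FOCS*, 2015.

Hedenmalm, H. and Wennman, A. Off-spectral analysis of Bergman kernels. *Comm. Math. Phys.*, 2020.

Hörmander, L. *An Introduction to Complex Analysis in Several Variables*, 3rd edition. North-Holland, 1990.

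Karlin, S. and Studden, W. J. *Tchebycheff Systems*. Interscience, 1966.

Karvonen, T. and Särkkä, S. Worst-case optimal approximation with increasingly flat Gaussian kernels. *Adv. Comput. Math.*, 2020.

Lei, H.-Y., Tan, Z.-H., and Zhou, Z.-H. On the ability of developers' training data preservation of learnware. *NeurIPS*, 2024.

Lei, H.-Y., Tan, Z.-H., and Zhou, Z.-H. A statistical framework for analyzing specification resistance to learnware-inversion risks. *ICML*, 2026.

Logarajah, T. J., Knoblauch, J., and Sharrock, L. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861, 2026.

Wu, X.-Z., Xu, W., Liu, S., and Zhou, Z.-H. Model reuse with reduced kernel mean embedding specification. *IEEE TKDE*, 2023.

Zhou, Z.-H. Learnware: on the future of machine learning. *Front. Comput. Sci.*, 2016.

# A. Related Work

## A.1. Related Work of Learnware and Privacy

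Lei et al. (2024) study what an RKME reveals when released alone. Lei et al. (2026) introduce the incremental risk, the RKHS-compatible attacks and the projection view used here. The Hessian identity and the derivative formula in Appendix D.1 appear in their Theorems 4.2 and 4.3. Our lower bounds do not contradict their results, which assume regularity.

The passage from sensitivity to risk is the replacement argument of Bousquet & Elisseeff (2002). Our attack is a kernel version of the inner-product test of Dwork et al. (2015).

## A.2. Related Work of Optimal Quadrature

An optimal RKME is an optimal kernel quadrature rule. Existence and positivity on the line go back to Barrar et al. (1974) and Bojanov (1979). Lemma B.1 adapts these classical arguments to general measures.

Logarajah et al. (2026) also prove positivity of the weights and containment of the nodes. For compactly supported targets on the line, they show that all local minima have small error when $m$ is large. They further show that local minima of the weight-optimized objective with nonzero error are proper. Above our threshold, Theorem 3.1 implies that all such minima coincide with the global one.

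The closest uniqueness results concern rational approximation in the Hardy space. Baratchart & Wielonsky (1993) prove uniqueness for positive measures on a sufficiently short interval, and Baratchart et al. (1999) give non-unique examples. We borrow the strategy of proving uniqueness by showing that every proper stationary point is a nondegenerate local minimum. The Hardy problem has explicit projection formulas. Lemma 4.3 and Theorem 4.4 supply an asymptotic substitute for the Gaussian kernel.

## A.3. Related Work of Theoretical Tools

The link between curvature and the derivative of a metric projection is classical (Abatzoglou, 1978). The image of the unit disk in Lemma 4.3 is a quadrature domain (Aharonov & Shapiro, 1976).

Hardy-space limits of weighted reproducing kernels appear in Hedenmalm & Wennman (2020) and Ameur & Cronvall (2023). From that literature we take boundary localization and the $\bar\partial$-correction. We prove the required estimates directly, because they must be uniform over all node configurations.

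# B. Background

## B.1. Exponential Sums and the Fock Space

A nonzero element of $\mathcal E_Y$ has at most $|Y|-1$ real zeros, counted with multiplicity (Karlin & Studden, 1966). Applying this to a sub-multiset of size $|Y'|+1$ gives the following fact.

**(C)** If $|Y'|<|Y|$, some $F\in\mathcal E_Y$ has exactly $Y'$ as its multiset of real zeros. If all multiplicities in $Y'$ are even, we can take $F\ge0$.

Successive divided differences of $y\mapsto K_y$ form a basis of $\mathcal E_Y$. This basis is continuous in $Y$, including when points merge. Hence the orthogonal projection onto $\mathcal E_Y$ is continuous in $Y$ as well.

The RKHS of $K$ consists of the functions that are real on $\mathbb R$ in the Fock space. The latter is the space of entire functions with finite norm
$$\|F\|^2=\frac N\pi\int_{\mathbb C}|F(\zeta)|^2e^{-N|\zeta|^2}dA(\zeta),$$
and its kernel is $K_\zeta(\xi)=e^{N\xi\bar\zeta}$.

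We use the one-variable case of Theorem 4.4.2 in Hörmander (1990). If $\varphi$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-\varphi}dA<\infty$, then $\bar\partial u=g$ has a solution with
$$\int|u|^2e^{-\varphi}(1+|\zeta|^2)^{-2}dA\le\int|g|^2e^{-\varphi}dA.\tag{5}$$

## B.2. Stationary Points on the Line

**Lemma B.1.** *Let $\nu$ be admissible.*

*(a) If $\nu$ has exactly $m$ support points, its only proper stationary point is $\nu$ itself. Otherwise, every proper stationary point has positive weights and nodes in $(0,\ell)$.*

*(b) Let admissible measures $\nu_i$ converge weakly to $\nu$, and let $\theta_i$ be proper and stationary for $\nu_i$. Then a subsequence converges to a proper stationary point for $\nu$.*

*(c) A global minimizer exists, and every global minimizer is proper.*

*Proof.* (a) In the first case, $\nu-\sum_j\beta_j\delta_{z_j}$ has at most $2m$ atoms and annihilates $\mathcal E_Z$. Applying (C) to all but one atom shows that it is zero.

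In the second case, choose $F\ge0$ with double zeros exactly at the nodes other than $z_j$. Then (2) gives $\beta_j>0$. Next choose $F$ whose zeros are $Z$ with one copy of $z_j$ removed. It changes sign only at $z_j$, has integral zero, and is not $\nu$-almost everywhere zero. So $\nu$ has mass on both sides of $z_j$.

(b) The weights of $\theta_i$ are positive, and their sum is $\langle\Phi_m(\theta_i),K_0\rangle\le\|\mu_{\nu_i}\|$. Hence a subsequence converges. By continuity of the divided-difference bases, (2) holds for the limiting multiset $Z$. If the limiting reduced measure had fewer than $m$ atoms, (C) would give $F\ge0$ vanishing only at those atoms. Then $\int F\,d\nu=0$, contradicting admissibility.

(c) We may assume that $\nu$ has more than $m$ support points. The set $\overline{\mathcal M}=\bigcup_{|Y|\le m}\mathcal E_Y$ lies in the closure of $\mathcal M_m$.

Take a minimizing sequence in $\mathcal M_m$ with a weak limit $g$. Each term is annihilated by $p(d/dx)$ for a real-rooted polynomial $p$ of degree $m$ with unit coefficient vector. Weak convergence gives pointwise convergence of all derivatives. Thus $g$ is annihilated by a nonzero limit polynomial $p$, which is real-rooted by Hurwitz's theorem. So $g\in\overline{\mathcal M}$, and it is nearest to $\mu_\nu$ in that set.

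For any such nearest point, write
$$g=\sum_i\sum_{l<q_i}c_{il}\,\partial^lK_{y_i},$$
with distinct $y_i$ and leading coefficients $c_i=c_{i,q_i-1}\ne0$. The residual $r=\mu_\nu-g$ is nonzero, because $p(d/dx)\mu_\nu=\int p(Ny)K_y\,d\nu(y)\ne0$ for every nonzero $p$ of degree at most $m$. Hence $\sum_iq_i=m$, since otherwise an extra atom would improve $g$.

Varying the coefficients and the $y_i$ gives $r\perp\mathcal E_Y$, where $y_i$ has multiplicity $q_i+1$ in $Y$. If some $q_i$ were even, (C) would give $F\ge0$ in $\mathcal E_Y$ with zeros of orders $2\lceil q_i/2\rceil$ at the $y_i$. Then $0<\int F\,d\nu=\langle g,F\rangle=0$. So every $q_i$ is odd.

Suppose that $q=q_1\ge3$, and put $y=y_1$. Choose $F\ge0$ whose zeros are $Y$ with two copies of $y$ removed. Then $c_1F^{(q-1)}(y)=\int F\,d\nu$, so $c_1>0$.

Now let $F$ be the component of $\partial^{q+1}K_y$ orthogonal to $\mathcal E_Y$. It vanishes on $Y$ and lies in an exponential space of dimension $|Y|+1$, so it has no other zeros. Since $F^{(q+1)}(y)=\|F\|^2>0$, we have $F\ge0$. Therefore $r^{(q+1)}(y)=\langle r,F\rangle=\int F\,d\nu>0$.

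Split the $q$ copies of $y$ into $y-\eta$, $y+\eta$ and $q-2$ copies of $y$. In $g$, replace $\partial^{q-1}K_y/(q-1)!$ by the divided difference on these points. Replace $\partial^{q-2}K_y/(q-2)!$ by the average of the two divided differences that omit one of $y\pm\eta$. The result $g_\eta\in\overline{\mathcal M}$ satisfies, for some constant $c'$,
$$g_\eta-g=\eta^2\Big(\frac{c_1}{q(q+1)}\partial^{q+1}K_y+c'\partial^qK_y\Big)+O(\eta^4).$$
Since $r^{(q)}(y)=0$, the objective changes by $-\eta^2c_1r^{(q+1)}(y)/(q(q+1))+O(\eta^4)$. This is negative for small $\eta$, a contradiction. Hence every $q_i=1$. $\square$

# C. Proofs for Section 3

## C.1. Proof of Theorem 3.1

In case (i), $\ell^2\le(9/8+2\delta)^{-1}<8/9$, so $a\le a_0(\delta)<1/\sqrt2$. Theorem 4.5 gives $\lambda^\star=(1+o(1))2a^2$, which is bounded away from one for large $m$. Theorem 4.2(i) then gives uniqueness and
$$C^\star-1=\frac{\lambda^\star}{1-\lambda^\star}=(1+o(1))\frac{2a^2}{1-2a^2}.$$
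Substituting $a^2=(1-s)/(1+s)$ yields (1).

In case (ii), choose $a\in(1/\sqrt2,3/4]$, depending only on $\delta$, such that $2a/(1+a^2)\le\ell$. On the subinterval of this length, Theorem 4.5(ii) gives $\lambda>1$ for large $m$. Theorem 4.2(ii) applies. $\square$

## C.2. Proof of Proposition 3.2

Center the interval at zero and rescale so that $\sigma=1$. By Lemma B.1, $|z_j|\le L/2$. In an orthonormal basis of $\mathcal H$, the coordinates of $k(z,\cdot)$ are $e^{-z^2/2}z^i/\sqrt{i!}$ for $i\ge0$. Choose a unit vector $b\in\mathbb R^m$ such that the first $m-1$ coordinates of $\sum_jb_jk(z_j,\cdot)$ vanish. By Cauchy–Schwarz,
$$\lambda_{\min}(\Gamma_D)\le\sum_j\sum_{i\ge m-1}e^{-z_j^2}\frac{z_j^{2i}}{i!}\le\sum_j\frac{z_j^{2m-2}}{(m-1)!}.$$
The second claim follows from $\|D\Phi_m\|_{\rm op}\ge1$. $\square$

# D. Proofs for Section 4

## D.1. Proof of Theorem 4.2

(i) Join an admissible $\nu$ by a segment to a measure with exactly $m$ atoms. Along this segment, every proper stationary point has a positive definite Hessian. By the implicit function theorem and Lemma B.1(b), their number is finite and locally constant. It equals one at the $m$-atom endpoint, so it equals one throughout. Lemma B.1(c) identifies this point as the global minimizer.

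The local solution map $\mu\mapsto\Phi_m(\theta(\mu))$ has derivative $D\Phi_m(\nabla^2J)^{-1}D\Phi_m^*$. By (3), this is the projection onto $\mathcal E_Z$ followed by $(I-B)^{-1}$, where $B$ is symmetric with largest eigenvalue $\lambda$. Its norm is $1/(1-\lambda)$.

Integrating along segments gives the Lipschitz bound $1/(1-\lambda^\star)$ for admissible measures. If $\nu$ has fewer than $m$ atoms, then $\mathcal T_m(\mu_\nu)=\mu_\nu$ and $\|\mathcal T_m(\mu)-\mu\|\le\|\mu_\nu-\mu\|$. The bound therefore extends to such $\nu$ by approximation.

For the reverse inequality, return to the Gaussian kernel. The multiples of $\mu_{P_1}-\mu_{P_2}$, with $P_1,P_2$ on $\mathcal X$, form a dense subspace of $\mathcal H$. Indeed, a function orthogonal to them is constant on $\mathcal X$. It is analytic and vanishes at infinity, so it is zero. Comparing $(1-t)P+tP_1$ with $(1-t)P+tP_2$ as $t\downarrow0$ shows that $C^\star$ is at least the derivative norm at every admissible $P$.

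(ii) Let $(\nu,\theta)$ be the given pair, and put $Q=\sum_j\beta_j\delta_{z_j}$. Let $X$ be the union of the two supports, so $|X|=2m+1$. Identify $\alpha\in(0,\infty)^X$ with a measure on $X$, and set
$$\mathcal S=\{(\alpha,\theta'):\theta'\text{ is proper and stationary for }\alpha\}.$$
The $2m$ equations (2) have full rank in $\alpha$, because no nonzero element of a $2m$-dimensional exponential space vanishes on $X$. So $\mathcal S$ is a manifold of dimension $2m+1$.

Suppose every $\alpha$ has a unique minimizer $\theta(\alpha)$. Limits of minimizers are minimizers, so Lemma B.1(b) shows that this map is continuous. Its graph is closed in $\mathcal S$, and it is open by invariance of domain.

For $0<t<1$, put $\nu_t=(1-t)Q+t\nu$. The pair $(\nu_t,\theta)$ lies in $\mathcal S$ and has relative curvature $t\lambda$. As $t\downarrow0$, Lemma B.1(a,b) gives $\theta(\nu_t)\to\theta$. The Hessian at $t=0$ is positive definite, so local uniqueness in the implicit function theorem gives $\theta(\nu_t)=\theta$ for small $t$.

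By connectedness, the same holds for all $t<1$. But $\theta$ is not a local minimum when $t\lambda>1$, a contradiction. $\square$

## D.2. Proof of Lemma 4.3

For $t\in[-a,a]^m$, the matrix $A_{ij}=(1-t_it_j)^{-2}$ is positive semidefinite and has positive entries. The function
$$\tfrac12\gamma^\top A\gamma-\tfrac1m\sum_j\log\gamma_j$$
has a positive definite Hessian on $(0,\infty)^m$. It tends to infinity at the boundary and at infinity. Its unique minimizer $\gamma(t)$ is therefore continuous in $t$ and satisfies $\gamma_j(A\gamma)_j=1/m$.

Define $f_t$ from $t$ and $\gamma(t)$, choosing $c_0$ so that $f_t(-a)=0$. Then $f_t'(t_j)=(A\gamma)_j$. Summing the equations gives $\gamma^\top A\gamma=1$, so $\frac12\le\sum_j\gamma_j\le\frac32$.

We have $(1-t_it_j)^2\ge(1-t_i^2)(1-t_j^2)$ and $(1+a^2)(1-t_j^2)\ge1-a^2t_j^2$. Consequently,
$$1\le\sum_j\frac{\gamma_j}{1-t_j^2}\le(1+a^2)\sum_j\frac{\gamma_j}{1-a^2t_j^2}=\frac{1+a^2}{2a}\,f_t(a).$$
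Thus the increasing function $f_t$ maps $[-a,a]$ onto an interval containing $[0,\ell]$. The continuous map $t\mapsto(f_t^{-1}(z_j))_j$ sends $[-a,a]^m$ to itself. Brouwer's theorem gives a fixed point, which satisfies (4).

Fix $R\in(1,1/(\sqrt2a_0))$. For $|w|\le R$, we have $|\arg(1-t_jw)|\le\arcsin(Ra_0)<\pi/4$. Hence $\operatorname{Re}(1-t_jw)^{-2}\ge(1-2R^2a_0^2)/4$. The remaining claims follow from $f'=\sum_j\gamma_j(1-t_jw)^{-2}$ and the bounds on $\sum_j\gamma_j$. $\square$

## D.3. Proof of Theorem 4.4

Constants $c,C>0$ depend only on $a_0$. Every $o(1)$ is uniform in $a$, the nodes and the test functions. Since $\operatorname{Re}f'\ge c$, we have $|f(w)-f(v)|\ge c|w-v|$ on $|w|,|v|\le R$. In particular, $f$ is injective there.

**Step 1: The weight.** Put $f^*(w)=f(1/w)=c_0+\sum_j\gamma_j/(w-t_j)$. By (4), $Nf^*f'$ has simple poles of residue two at the $t_j$. Hence
$$\Theta(w)=\exp\Big(\frac N2f(1)^2+N\int_1^wf^*(v)f'(v)\,dv\Big)$$
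is single-valued. It equals $\prod_j(w-t_j)^2$ times a zero-free holomorphic function that is positive on the real axis. Define
$$W=\frac{\Theta}{(2\pi N)^{1/4}\sqrt{f'}},\qquad V=|f|^2-\frac1N\log|\Theta|^2 .$$

Away from the $t_j$, we have $\partial_wV=(\bar f-f^*)f'$ and $\Delta V=4|f'|^2$. On the unit circle $\bar f=f^*$, and $V(1)=0$. Thus $V$ and its gradient vanish on the circle, and
$$V((1+h)e^{i\phi})=2|f'(e^{i\phi})|^2h^2+O(|h|^3).\tag{6}$$
Fix $h_0\in(0,\min\{1/10,R-1\})$, depending only on $a_0$, such that $V\ge ch^2$ for $|h|\le h_0$.

We claim that
$$V\ge ch_0^2\qquad\text{on }|w|\le1-h_0.\tag{7}$$
Regard $V$ as a function of $\zeta=f(w)$. Its derivative in the upward direction is
$$2\operatorname{Im}f+2\operatorname{Im}f^*=2\operatorname{Im}w\sum_j\gamma_j\Big(\frac1{|1-t_jw|^2}-\frac1{|w-t_j|^2}\Big).$$
This is negative in the upper half of the unit disk. Also, $\operatorname{Im}f(w)$ has the sign of $\operatorname{Im}w$. Starting from $f(w)$ with $\operatorname{Im}w\ge0$, move upward until reaching the image of $|w|=1-h_0$. The value of $V$ decreases along this segment and ends at least at $ch_0^2$. Conjugation symmetry completes the proof of (7).

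**Step 2: Restriction to the circle.** We show that every $F$ in the Fock space satisfies
$$\|UF\|_{\mathbb T}\le(1+o(1))\|F\|.\tag{8}$$
Let $p$ be continuous on the circle, and write $w=e^{i\phi}$ and $v=e^{i\phi'}$. The functional $F\mapsto\langle UF,p\rangle_{\mathbb T}$ is represented by
$$G=\frac1{2\pi}\int \frac{p(w)}{\overline{W(w)}}\,K_{f(w)}\,d\phi .$$
On the circle, $|\Theta|=e^{N|f|^2/2}$. Therefore
$$\|G\|^2\le\frac1{2\pi}\iint|p(w)p(v)|\,S(w,v)\,d\phi\,d\phi',$$
where
$$S(w,v)=\sqrt{\frac N{2\pi}}\;|f'(w)f'(v)|^{1/2}\,e^{-N|f(w)-f(v)|^2/2}.$$

At angular distance at most $N^{-2/5}$, we have $|f(w)-f(v)|^2=|f'(w)|^2(\phi-\phi')^2+O(N^{-6/5})$. Elsewhere, $S\le C\sqrt Ne^{-cN^{1/5}}$. Hence $\int S(w,v)\,d\phi'=1+o(1)$ uniformly in $w$.

By symmetry and $2|p(w)p(v)|\le|p(w)|^2+|p(v)|^2$, we obtain $\|G\|^2\le(1+o(1))\|p\|_{\mathbb T}^2$. Duality gives (8).

**Step 3: Extension from the disk.** Let $q$ be a function from part (i), or $q_v(w)=1/(1-vw)$ with $v\in[-a,a]$. These functions and their first derivatives are uniformly bounded on $\big||w|-1\big|\le h_0$, and $\|q\|_{\mathbb T}\ge c$. We construct an entire $F$, real on $\mathbb R$, such that
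$$UF-q\text{ has no poles},\qquad\sup_{[-a,a]}|UF-q|=o(1),\qquad\|F\|\le\|q\|_{\mathbb T}+o(1).\tag{9}$$

Take a smooth cutoff $0\le\chi\le1$ that equals one on $|w|\le1+h_0/2$ and zero on $|w|\ge1+h_0$. Define $F_0(f(w))=\chi qW$ and extend it by zero. This function is smooth, because $qW$ is holomorphic. Its squared weighted norm is
$$\|F_0\|^2=\frac{N}{\pi\sqrt{2\pi N}}\int\chi^2|q|^2e^{-NV}|f'|\,dA(w).$$
By (6), splitting at $|h|=N^{-2/5}$, the annulus $|h|\le h_0$ contributes $\|q\|_{\mathbb T}^2+o(1)$.

Now let $|w|\le1-h_0$. One of the circles about $w$ with radii $1/N$, $3/N$, $5/N$ stays at distance at least $1/N$ from the poles of $q$. On that circle, for large $N$, we have $|q|\le N^2$ and $V\ge c$. Also, $N|f|^2$ differs from its value at $w$ by $O(1)$. The maximum principle for $q\Theta$ gives $|q|^2e^{-NV}\le CN^4e^{-cN}$ at $w$. Hence $\|F_0\|=\|q\|_{\mathbb T}+o(1)$.

To make $F_0$ entire, let $\Omega=f(\{|w|<1\})$ and set
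$$\varphi_0=\log|\Theta\circ f^{-1}|^2\ \text{ on }\Omega,\qquad\varphi_0=N|\zeta|^2\ \text{ off }\Omega .$$
The two expressions are subharmonic and agree to first order on $\partial\Omega$, so $\varphi_0$ is subharmonic. Since $V\ge0$ in the disk, $\varphi_0\le N|\zeta|^2$.

Choose a smooth $\varphi_1$ with bounded Laplacian, depending only on $a_0$, that vanishes on a disk containing $f(\{|w|\le R\})$ and equals $2\log(1+|\zeta|^2)$ near infinity. For large $N$, the function $\varphi=\varphi_0-\varphi_1$ is subharmonic.

The function $\bar\partial F_0$ is supported on the image of $1+h_0/2\le|w|\le1+h_0$, where $V\ge c$. Thus (5) gives $u$ with
$$\bar\partial u=\bar\partial F_0,\qquad\int|u|^2e^{-\varphi_0}dA\le Ce^{-cN}.$$
Then $F=F_0-u$ is entire and satisfies the norm bound in (9). In the unit disk, $UF-q=-(u\circ f)/W$ is meromorphic, and its squared area norm is at most $C\sqrt Ne^{-cN}$. It therefore has no poles, and the mean-value inequality makes it $o(1)$ on $[-a,a]$. Averaging $F(\zeta)$ with $\overline{F(\bar\zeta)}$ makes $F$ real on $\mathbb R$ and preserves (9).

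**Step 4: Conclusion.** For (i), let $F_q$ be the projection of $F$ onto $\mathcal E_Z$. The difference $F-F_q$ vanishes on $Z$, so $UF_q-q$ has no poles. Since $q$ has only negative Fourier modes, (8) and (9) give
$$\|q\|_{\mathbb T}^2+\|UF_q-q\|_{\mathbb T}^2=\|UF_q\|_{\mathbb T}^2\le(1+o(1))\|F_q\|^2\le\|q\|_{\mathbb T}^2+o(1).$$
This proves the norm bound, and Cauchy's formula gives the bound on $[-a,a]$.

For (ii), $UF$ is holomorphic whenever $F\in\mathcal E_Z^\perp$. Hence $|UF(v)|\le\|q_v\|_{\mathbb T}\|UF\|_{\mathbb T}$, and (8) gives $\|e_v\|\le\|q_v\|_{\mathbb T}+o(1)$.

The function $F_v$ that (9) assigns to $q_v$ lies in $\mathcal E_Z^\perp$, because $UF_v$ has no poles. It satisfies $\langle F_v,e_v\rangle=q_v(v)+o(1)=\|q_v\|_{\mathbb T}^2+o(1)$. Expanding the square gives $\|F_v-e_v\|=o(1)$. Therefore
$$\langle e_w,e_v\rangle=UF_v(w)+o(1)=\frac1{1-wv}+o(1).\qquad\square$$

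## D.4. Proof of Theorem 4.5(i)

If $\nu$ has exactly $m$ atoms, then $r=0$ and $\lambda=0$. Otherwise, apply Theorem 4.4 to the nodes, with $m$ large enough that $\varepsilon=\varepsilon_m<1/39$. By Lemma B.1(a), $|t_j|<a$.

Let $M=\int W\circ f^{-1}d\nu>0$, and define a probability measure $\tau$ on $[-a,a]$ by
$$\int g\,d\tau=\frac1M\int(gW)\circ f^{-1}\,d\nu .$$
Put $\alpha=\int w\,d\tau$, $\kappa_j=W''(t_j)/2>0$ and $b_j=M/(\beta_j\kappa_j)>0$.

**Step 1: Approximate orthogonality.** The measure $\tau$ gives no mass to the $t_j$. So (2) reads
$$M\int UF_q\,d\tau=\sum_l(\beta_l-\nu\{z_l\})F_q(z_l).$$
The values $F_q(z_l)$ vanish, except that $F_q(z_j)=\kappa_j$ when $q=(w-t_j)^{-2}$. Thus, for $i\ne j$,
$$\Big|\int\frac{d\tau}{w-t_j}\Big|\le\varepsilon,\qquad\Big|\int\frac{d\tau}{(w-t_i)(w-t_j)}\Big|\le\varepsilon,\qquad\int\frac{d\tau}{(w-t_j)^2}\le\frac1{b_j}+\varepsilon.\tag{10}$$

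**Step 2: Two endpoint inequalities.** Let $y_j\ge0$ and $Y=\sum_jy_j$. Using $\frac{a-w}{w-t_j}=\frac{a-t_j}{w-t_j}-1$ and (10), we obtain
$$0\le\int(a-w)\Big(1+\sum_j\frac{y_j}{w-t_j}\Big)^2d\tau\le a-\alpha-2Y+\sum_j\frac{(a-t_j)y_j^2}{b_j}+4a\varepsilon Y+3\varepsilon Y^2 .$$
Let $B=\sum_jb_j/(a-t_j)$, and take $y_j=xb_j/(a-t_j)$ with $0<x\le1$. The sum on the right is then $x^2B\le Y$. Hence, for every $Y\in(0,B]$,
$$Y\le a-\alpha+4a\varepsilon Y+3\varepsilon Y^2 .$$
This fails at $Y=3a$, because $|\alpha|\le a<1$ and $\varepsilon<1/39$. So $B<3a$. Taking $Y=B$, and then repeating the argument after the reflection $w\mapsto-w$, gives
$$\sum_j\frac{b_j}{a-t_j}\le a-\alpha+39a\varepsilon,\qquad\sum_j\frac{b_j}{a+t_j}\le a+\alpha+39a\varepsilon .$$
Multiply these by $(1+\alpha a)/(2a)$ and $(1-\alpha a)/(2a)$, respectively, and add:
$$\sum_j\frac{b_j(1+\alpha t_j)}{a^2-t_j^2}\le1-\alpha^2+39\varepsilon.\tag{11}$$

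**Step 3: The curvature.** The residual $r$ is the projection of $\mu_\nu$ onto $\mathcal E_Z^\perp$. Therefore
$$Ur(t)=\langle\mu_\nu,e_t\rangle=M\int\langle e_t,e_w\rangle\,d\tau(w).$$
For $|t|,|w|\le a$, we have $\frac1{1-tw}\le\frac{1+tw}{1-a^2t^2}$. Theorem 4.4(ii) then gives
$$0<Ur(t_j)\le(1+\varepsilon)M\,\frac{1+\alpha t_j}{1-a^2t_j^2}.$$
Differentiating $r\circ f=W\cdot Ur$ twice gives $r''(z_j)f'(t_j)^2=2\kappa_jUr(t_j)$.

Take $q=1/(w-t_j)$, for which $\|q\|_{\mathbb T}^2=1/(1-t_j^2)$. The function $F_q$ vanishes at every node. Its derivative vanishes at every node except $z_j$, where it equals $\kappa_j/f'(t_j)$. For any direction $u$, it follows that
$$\Big(\frac{\beta_jv_j\kappa_j}{f'(t_j)}\Big)^2=\langle D\Phi_m[u],F_q\rangle^2\le\frac{1+\varepsilon}{1-t_j^2}\,\|D\Phi_m[u]\|^2 .$$
Combining these estimates yields
$$\lambda\le2(1+\varepsilon)^2\sum_j\frac{b_j(1+\alpha t_j)}{(1-a^2t_j^2)(1-t_j^2)}.$$
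Since $a^2\le1/2$, we have $(1-a^2t^2)(1-t^2)\ge1-(1+a^2)t^2\ge(a^2-t^2)/a^2$. By (11),
$$\lambda\le2a^2(1+\varepsilon)^2(1+39\varepsilon).\qquad\square$$

## D.5. Proof of Theorem 4.5(ii)

**Step 1: A stationary pair.** Fix $m\ge2$ and $a$, and let $\eta>0$ be small. Take data points $x_i=2i\eta$ for $0\le i<m$, and $x_m=\ell$. Take nodes $z_j=(2j-1)\eta$ for $1\le j<m$, and $z_m=a$. The data points and nodes interlace.

Some nonzero signed measure $\pi$ on these $2m+1$ points annihilates the $2m$-dimensional space $\mathcal E_Z$. For two consecutive points, (C) gives $F\in\mathcal E_Z$ vanishing exactly at the others. It has the same sign at these two points, so their masses are both zero or have opposite signs. Hence the masses of $\pi$ alternate strictly.

After a change of sign, $\pi=\nu-\sum_j\beta_j\delta_{z_j}$, with $\nu$ positive on the $x_i$ and all $\beta_j>0$. This is a proper stationary pair. Its residual is a sum of $2m+1$ exponentials that vanishes on $Z$, so it has no other real zeros. It is positive near $+\infty$. Thus $r\ge0$, and $r''(z_j)\ge0$ for every $j$.

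**Step 2: Moving the last node.** Let $Y$ list $z_1,\dots,z_{m-1}$ twice, and put $\omega(x)=\prod_{j<m}(x-z_j)^2$. The reproducing kernel of $\mathcal E_Y^\perp$ has the form $\omega(x)\omega(y)G(x,y)$, with $G$ entire. Since $r\in\mathcal E_Y^\perp$, projecting $r=\int K_x\,d\pi$ gives
$$r=\beta_m\,\omega(a)\,\omega\,\rho,\qquad\rho(y)=\sum_i\alpha_iG(x_i,y)-G(a,y),$$
where $\alpha_i>0$ and $\rho(a)=\rho'(a)=0$.

Choose $u$ so that $D\Phi_m[u]$ is the component of $\partial K_a$ orthogonal to $\mathcal E_Y$ and $K_a$. Then $\beta_mv_m=1$ and
$$\|D\Phi_m[u]\|^2=\omega(a)^2\,(G_{xy}-G_x^2/G)(a,a).$$
Dropping the nonnegative terms with $j<m$ from Definition 4.1 gives
$$\lambda\ge\frac{\rho''(a)}{(G_{xy}-G_x^2/G)(a,a)}.\tag{12}$$

**Step 3: Collapsing the cluster.** As $\eta\to0$, the space $\mathcal E_Y$ converges to the polynomials of degree less than $N-2$. The kernels of the orthogonal complements converge locally uniformly on $\mathbb C^2$. By the maximum principle, so does $G$. Up to a positive constant that cancels in (12), its limit is $g(xy)$, where
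$$g(t)=\sum_{i\ge0}\frac{(N-2)!\,N^i}{(N-2+i)!}\,t^i .$$

The limit kernel is positive on $[0,\ell]^2$, so the equation $\rho(a)=0$ bounds the $\alpha_i$. Along a subsequence, $\rho(y)$ therefore converges to $A+Bg(\ell y)-g(ay)$ for some constants $A,B$. The equation $\rho'(a)=0$ becomes $B\ell g'(\ell a)=ag'(a^2)$. With $\Psi(t)=tg''(t)/g'(t)$, the right side of (12) tends to
$$\frac{\Psi(\ell a)-\Psi(a^2)}{1+\Psi(a^2)-a^2g'(a^2)/g(a^2)}.\tag{13}$$

The coefficients of $g$ are at most two, and each tends to one as $m\to\infty$. So $g(t)\to1/(1-t)$ locally uniformly in the unit disk. In particular, $\Psi'(t)=(1+o(1))\,2/(1-t)^2$ uniformly on $[0,3/4]$, which contains $[a^2,\ell a]$.

Using $\ell a=2a^2/(1+a^2)$, the numerator of (13) is $(1+o(1))\,2a^2/(1-a^2)$. The denominator is $(1+o(1))/(1-a^2)$. Both estimates are uniform in $0<a\le3/4$. Choosing $\eta$ small enough for each $m$ and $a$ completes the proof. $\square$

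# E. Proofs for Section 5

## E.1. Proof of Theorem 5.1

(i) Since $\|k(x,\cdot)-k(x',\cdot)\|\le\sqrt2$, the sensitivity bound follows from Definition 2.1. Let $D'$ be $D$ with $X_1$ replaced by a fresh sample. By exchangeability, an attack's gain minus $1/2$ equals
$$\tfrac14\,\mathbb E\big[\psi(\langle h_{X_1},\widetilde\mu_D\rangle)-\psi(\langle h_{X_1},\widetilde\mu_{D'}\rangle)\big]\le\frac{\sqrt2\,\Lambda C^\star}{4n}.$$

(ii) Let $g_1\ne g_2$ be optimal for $P$. Their difference has at most $2m-1$ zeros, so it does not vanish on the whole support of $P$. Optimality under scaling gives
$$\langle g_i,\mu_P\rangle=\|g_i\|^2=\|\mu_P\|^2-\operatorname{dist}(\mu_P,\mathcal M_m)^2 .$$
Hence $(g_1-g_2)(X)$, for $X\sim P$, is bounded, has mean zero and has positive variance.

Adding the optimality inequalities for $\widetilde\mu_D$ and $g_i$ gives
$$\langle\widetilde\mu_D-g_i,\ \widehat\mu_D-\mu_P\rangle\ge0,\qquad i=1,2.\tag{14}$$
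Each $\langle g_i,\widehat\mu_D-\mu_P\rangle$ has mean zero. Taking the maximum over $i$ and then the expectation, we get
$$\mathbb E\langle\widetilde\mu_D,\widehat\mu_D-\mu_P\rangle\ge\frac12\,\mathbb E\Big|\frac1n\sum_{l=1}^n(g_1-g_2)(X_l)\Big|\ge\frac c{\sqrt n}.\tag{15}$$
The last step applies $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}$ to the sample mean $S$.

Since $0$ is feasible, every optimal RKME has norm at most two. Take $h_x=k(x,\cdot)/2$ and let $\psi$ clip to $[-1,1]$. The clipping is never active, so this attack's gain minus $1/2$ is one eighth of the left side of (15).

For the sensitivity claim, choose support points $x,x'$ such that $e=k(x,\cdot)-k(x',\cdot)$ satisfies $\langle g_1-g_2,e\rangle>0$. Rounding the counts $nP$ gives a dataset $D_0$ with $n\|\widehat\mu_{D_0}-\mu_P\|\le2m+1$. For a fixed integer $p$ and large $n$, form $D_+$ by moving $p$ records from $x'$ to $x$. Form $D_-$ by moving $p$ records in the other direction.

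Apply (14) to $(D_+,g_1)$ and to $(D_-,g_2)$, and use $\|\widetilde\mu_{D_\pm}-g_i\|\le4$. This yields
$$\langle\widetilde\mu_{D_+}-\widetilde\mu_{D_-},e\rangle\ge\langle g_1-g_2,e\rangle-\frac{8(2m+1)}p .$$
Fix $p$ so that the right side is positive. The two datasets are connected by $2p$ single replacements. One of these moves the release by at least a positive amount independent of $n$. $\square$

## E.2. Proof of Theorem 5.2

Let $P$ be rotation-invariant with a density. Allow either arbitrary real weights or weights in the stated interval. We first show that no optimal RKME is rotation-invariant.

An invariant finite atomic measure is supported at the origin. The best such measure has weight $\mu_P(0)\in(0,1]$. Its residual $r$ is nonzero and satisfies $\int r\,dP=\|r\|^2>0$. So $r(x)>0$ for some $x$, and adding a small positive atom at $x$ lowers the objective. This is allowed because $m\ge2$.

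Thus either $P$ has no optimal RKME, or it has one, $g_1$, together with a rotation $g_2\ne g_1$ that is also optimal. After a translation, we may take $P$ uniform on a ball in $\mathcal X$. This proves $C^\star(m,\mathcal X)=\infty$.

With bounded weights, a minimizer exists for every distribution. Indeed, along a subsequence of a minimizing sequence, the weights converge and each node either converges or escapes to infinity. The escaping terms converge weakly to zero. The weak limit is therefore feasible, and it is optimal by lower semicontinuity of the norm.

Finally, $g_1-g_2$ is a nonzero analytic function, so it is nonzero $P$-almost everywhere. It has mean zero by rotation invariance. Inequalities (14) and (15) hold as before, and the same attack gives $\Delta_n(P)\ge c/\sqrt n$. $\square$
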